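# On the limits of exponential convergence in wide two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajjar and Chizat showed that an infinitely wide two-layer ReLU network without bias, trained by gradient flow on the population risk, converges exponentially fast when the target is odd. We show that adding a small constant to the target typically destroys this property, and we find the rate that replaces it. For inputs on the unit sphere of $\mathbb R^d$ and typical polynomial targets near the odd ones, the excess risk at time $t$ is $\exp(-\Theta(t^{1/(d+1)}))$. The lower bound already holds for affine targets, which the same network learns exponentially fast if its tangent kernel is frozen at initialization. The proof extends the dynamics to complex targets and studies a direction along which they become triangular.

## 1 Introduction

There are few settings in which a wide network with moving features is known to converge exponentially fast. Hajjar and Chizat [8] found one: if the target is odd, the predictor of a bias-free ReLU network stays linear, and the excess risk decays exponentially. Their argument uses an exact symmetry, and one may ask how much of it is needed. When the tangent kernel is frozen at initialization, the excess risk decays exponentially for every polynomial target. One could expect the same from the true dynamics, at least for an affine target, whose linear and constant parts are each learned exponentially fast.

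We show that this expectation is false, and we prove matching upper and lower bounds on the actual rate.

### 1.1 Problem setting

Let $d\ge2$, let $\rho$ be the uniform distribution on $\mathbb S^{d-1}$, and let $\sigma$ be the ReLU. The predictor and the risk are
$$f(\mu;x)=\int a\,\sigma(b^\top x)\,\mathrm d\mu(a,b),\qquad F(\mu)=\tfrac12\,\mathbb E_{x\sim\rho}\big[(f^*(x)-f(\mu;x))^2\big].$$

**Initialization and gradient flow.** As in [8], under $\mu_0$ the weight $a$ is uniform on $\{-1,1\}$ and is independent of $b\sim\rho$. The Wasserstein gradient flow (GF) $(\mu_t)$ of $F$ exists and is unique ([12], [8, Section 1.1]). We study the excess risk
$$E(t)=F(\mu_t)-\inf F.$$

**The ReLU transform.** Set $S\varphi(u)=\int\sigma(u^\top x)\varphi(x)\,\mathrm d\rho(x)$. On the space $\mathcal H_k$ of spherical harmonics of degree $k$, $S$ is multiplication by a number $\hat\sigma_k$ [1, Appendix D]. These numbers vanish for odd $k\ge3$, and
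$$\hat\sigma_0=\tfrac12\mathbb E|x_1|,\qquad \hat\sigma_1=\frac1{2d},\qquad \hat\sigma_{k+2}=-\frac{k-1}{k+d+1}\,\hat\sigma_k\quad(k\text{ even}).\tag{1.1}$$
Put $\kappa_k=\hat\sigma_k^2$ and $\lambda_k=(k(k+d-2)+2)\kappa_k$. For even $k$, we have $\kappa_k\asymp(1+k)^{-d-2}$ and $\lambda_k\asymp(1+k)^{-d}$.

Odd harmonics of degree at least 3 in $f^*$ affect neither the flow nor $E(t)$. For polynomial targets of degree at most $q\geq 1$, it is therefore enough to consider
$$V_q=\mathcal H_1\oplus\bigoplus_{k\le q,\ k\text{ even}}\mathcal H_k .$$
The space $V_1$ consists of the affine functions. Every $f^*\in V_q$ equals $S\nu^*$ for a unique $\nu^*\in V_q$, so $\inf F=0$.

**Dynamics on the sphere.** Let $p_t^+$ and $p_t^-$ be the densities, with respect to $\rho$, of the directions of the positive and negative neurons, weighted by $|a|\,\|b\|$. Write $\nu=p^+-p^-$ and $m=p^++p^-$. By [8, Section 4.1],
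$$\partial_tp^\pm=\pm\mathcal A(p^\pm,g),\qquad g=SR,\qquad R=f^*-S\nu,\qquad p^\pm|_{t=0}=\tfrac12,\tag{1.2}$$
where $\mathcal A(p,g)=-\operatorname{div}(p\nabla g)+2pg$. For $f^*\in V_q$, we have $E(t)=\frac12\|R_t\|^2$.

**Two exponential cases.** If $f^*$ is linear, then $R_t$ is linear and decays exponentially [8, Theorem 3.2]. If $f^*=c$ is constant, then $p^\pm=\frac12e^{\pm\vartheta}$ with $\dot\vartheta=2\hat\sigma_0(c-\hat\sigma_0\sinh\vartheta)$. So $R_t$ is constant on the sphere and again decays exponentially.

### 1.2 Summary of contributions

- In Section 2, we state the rate $\exp(-\Theta(t^{1/(d+1)}))$ near these two families of targets (Theorem 2.1). The linear part of the target may be arbitrarily large.
- In Section 3, we extend the dynamics holomorphically to complex targets, for all times.
- In Section 4, we prove slow convergence for a particular complex target and transfer it to typical real targets.

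### 1.3 Related work

**Odd targets.** The reduction of bias-free ReLU networks to linear ones is studied in [8, 16], and exponential convergence of wide linear networks in [8, 15]. These results do not cover ReLU networks whose target has an even part.

**Convergence rates.** The global convergence theorems of [5, 12] are not quantitative. The closest work to ours is that of Chizat, Colombo, Colombo and Fernández-Real [6]. They prove local polynomial rates for ReLU networks with output weights of one sign and targets of Sobolev regularity. In their Riesz model, they discuss sharpness by putting high frequencies into the data of the linearized equation. Lin and Rigollet [10] also construct slowly converging linearized flows. Our data contain only finitely many frequencies, and the linearization at initialization converges exponentially. The slowdown comes from the motion of the features.

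**Lower bounds.** Wojtowytsch and E [13] prove slow convergence for Lipschitz targets that are hard to approximate. Xu and Du [14] prove a polynomial lower bound at finite width, when several neurons must merge onto one teacher neuron. In our examples the target is represented exactly and the densities of neurons stay bounded.

**Methods.** The spectrum of the frozen kernel is known [2, 3]. We use the shrinking analyticity radius of Levermore and Oliver [9]. Complex solutions with only positive frequencies were used by Caflisch [4] for the Euler equations. Passing from one complex parameter to most real ones by subharmonicity is in the spirit of Herman [7] and Pérez-Marco [11].

### 1.4 Notations

For functions, $\|\cdot\|$ is the norm of $L^2(\rho)$. We write $\Pi_k$ for the projection onto degrees at most $k$, and $\mathrm{Leb}$ for Lebesgue measure. Throughout, $D=d+1$. Constants may depend on $d$ and $q$, and $C$ may change from line to line.

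## 2 The rate of convergence near odd targets

**Theorem 2.1 (Stretched exponential convergence).** *Let $d\ge2$ and $q\ge1$. There is an open set $\mathcal O\subset V_q$, containing all linear functions and all constants, with the following property. For every compact $\mathcal K\subset\mathcal O$, there is $C>0$ such that, for all $t\ge1$:*

*(i) every $f^*\in\mathcal K$ satisfies $E(t)\le C\exp(-t^{1/(d+1)}/C)$;*

*(ii) for every $\omega>0$,*
$$\mathrm{Leb}\big\{f^*\in\mathcal K:\ E(t)\le\exp(-\omega\,t^{1/(d+1)})\big\}\le Ce^{-\omega/C}.$$

*Moreover, for almost every $f^*\in\mathcal O$, there is $C'$ such that*
$$E(t)\ge\exp\big(-C'\,t^{1/(d+1)}\log\log t\big)\quad\text{for all large }t,\tag{2.1}$$
*and the factor $\log\log t$ can be removed along a sequence of times tending to infinity.*

**Corollary 2.2 (Adding a constant to an odd target).** *Let $f_{\rm odd}$ be bounded and odd, with $\mathbb E[f_{\rm odd}(x)\,x]\ne0$. For almost every $\beta\in\mathbb R$, there is $c_0>0$ such that, for almost every $c\in(-c_0,c_0)$, the target $\beta f_{\rm odd}+c$ satisfies*
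$$E(t)=\exp\big(-t^{1/(d+1)+o(1)}\big).$$

*Proof.* Only the projection $\beta w^\top x+c$ of the target onto $V_1$ matters, and $w\neq0$. By rotation invariance, $E(t)$ depends only on $(\|\beta w\|,c)$. Apply Theorem 2.1 with $q=1$, then Fubini's theorem in polar coordinates. ∎

**Remark.** An exceptional set is unavoidable, since convergence is exponential when $\beta=0$ or $c=0$. For the typical affine target in $\mathcal O$, reaching excess risk $\varepsilon$ takes time $(\log\frac1\varepsilon)^{d+1+o(1)}$. The exponent grows with the ambient dimension, although the target depends on one coordinate and the dynamics reduce to one angle [8, Lemma 4.2].

**Comparison with the frozen kernel.** Equation (1.2) gives $\partial_tR=-S\mathcal A(m,SR)$. If $m$ is held at its initial value $1$, the component of degree $k$ decays as $e^{-\lambda_kt}$, and no new component appears. Every target in $V_q$ is then learned exponentially fast.

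Informally, once $m$ moves, the network creates errors of size about $e^{-Ck}$ in degree $k$ and removes them at rate $k^{-d}$. The quantity $e^{-Ck-tk^{-d}}$ is largest for $k\asymp t^{1/(d+1)}$. The main task of the proof is to show that these errors do not cancel.

## 3 Dynamics for complex target functions

Since $\mathcal A$ is bilinear, (1.2) makes sense for $f^*$ in the complexification $V_q^{\mathbb C}$. Classical solutions satisfy
$$\frac{\mathrm d}{\mathrm dt}\|R\|^2=-2\int\operatorname{Re}(m)\big(|\nabla g|^2+2|g|^2\big)\,\mathrm d\rho .$$
The residual has no odd component of degree at least 3. So if $\operatorname{Re}m\ge m_*>0$, there is $c_1=c_1(d,m_*)>0$ such that
$$\frac{\mathrm d}{\mathrm dt}\|R\|^2\le-c_1k^{-d}\|\Pi_kR\|^2\qquad\text{for every }k\ge1.\tag{3.1}$$
The same holds, for $n\ge q$, for the truncated system
$$\partial_tp^\pm=\pm\Pi_n\mathcal A(p^\pm,g),\qquad p^\pm|_{t=0}=\tfrac12 .\tag{3.2}$$

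**Proposition 3.1 (Holomorphic extension).** *There is a connected open set $\mathcal U\subset V_q^{\mathbb C}$, containing the real linear functions and the real constants, on which (1.2) has a global solution with these properties:*

- *It is a locally uniform limit in $C^2(\mathbb S^{d-1})$ of solutions of (3.2), and it is holomorphic in $f^*$.*
- *$\operatorname{Re}m_t$ has a positive lower bound, uniform in $t$ and locally uniform in $f^*$.*
- *For real $f^*$, it coincides with the GF.*

The proof is in Appendix B. It uses analytic norms, because transport by a complex velocity field loses derivatives.

By (3.1), $\|R_t\|\le\|f^*\|$ on $\mathcal U$. Fix $\delta_0>0$ such that $\{\|f^*\|\le2\delta_0\}\subset\mathcal U$, and set
$$\mathcal B=\{f^*\in V_q^{\mathbb C}:\|f^*\|\le\delta_0\},\qquad \mathcal R(t)=\max_{f^*\in\mathcal B}\|R_t\| .$$

**Lemma 3.2 (Upper bound near zero).** *We have $\mathcal R(t)\le C\exp(-t^{1/D}/C)$.*

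*Proof.* Expand the solution into terms $p^{\pm[j]}$ and $g^{[j]}$ that are homogeneous of degree $j$ in $f^*$. For $j\ge1$,
$$\partial_tp^{\pm[j]}=\pm\mathcal A(\tfrac12,g^{[j]})\pm\sum_{0<l<j}\mathcal A(p^{\pm[l]},g^{[j-l]}),\qquad g^{[j]}=\mathbf 1_{j=1}Sf^*-S^2\nu^{[j]}.$$
The operators $\mathcal A(\frac12,\cdot)$ and $S$ preserve each $\mathcal H_k$. By induction, $p^{\pm[j]}$ is a polynomial of degree at most $jq$ on the sphere. Hence $R_t-\Pi_{jq}R_t$ vanishes to order $j+1$ at $f^*=0$, and the Schwarz lemma bounds its norm by $\delta_02^{-j}$ on $\mathcal B$.

Now (3.1) and Gronwall's lemma give
$$\|R_t\|^2\le\delta_0^2\big(e^{-c_1t(jq)^{-d}}+4^{-j}\big).$$
Take $j=\lceil t^{1/D}\rceil$. ∎

## 4 Slow convergence along a complex direction

### 4.1 Reduction to power series

Let $z=\epsilon(u_1+\mathrm iu_2)$ with $\epsilon>0$. Then $z^k\in\mathcal H_k$, and the spherical gradient satisfies $\nabla z\cdot\nabla z=-z^2$. Therefore
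$$\mathcal A(z^l,z^j)=\big(j(l+j+d-2)+2\big)z^{l+j}.\tag{4.1}$$
For power series in $z$, with $\theta=z\partial_z$, this reads
$$\mathcal A(p,g)=(\theta+d-2)(p\,\theta g)+2pg .$$

Consider the affine target $f^*=S(Dz+c)$, with $\epsilon$ so small that $\|f^*\|\le\delta_0/2$ at $c=0$. By (4.1), solutions of (3.2) are polynomials in $z$, and the coefficient of $z^k$ does not depend on $n\ge k$. The solution of Proposition 3.1 is thus a power series in $z$ whose coefficients solve a triangular system. From now on we treat $z$ as a free complex variable.

**The unperturbed solution.** For $c=0$, substitution in (1.2) shows that $g=\dot\tau z$ and $p^\pm(z)=P_\tau(\pm z)$, where
$$P_\tau(z)=\tfrac12(1-\tau z)^{-D},\qquad\tau=1-e^{-\lambda_1t}.$$
The total density is $m_\tau(z)=P_\tau(z)+P_\tau(-z)$. Its limit $m_1$ vanishes at $z=\mathrm iy_0$, where
$$y_0=\tan\frac\pi{2D}\le\frac{\sqrt3}D<\frac23 .$$

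**The response to a constant.** Let $\psi=\partial_cp^+|_{c=0}$. The system has the symmetry $p^-(z;c)=p^+(-z;-c)$. Hence $\partial_cR_t|_{c=0}=Sr_t$, where
$$r(z)=1-\psi(z)-\psi(-z),\qquad \partial_t\psi=\dot\tau\,\mathcal A(\psi,z)+\mathcal A(P_\tau,S^2r),\qquad\psi|_{t=0}=0.\tag{4.2}$$

**Proposition 4.1 (The response does not vanish).**

*(i) The coefficients of $\psi$ satisfy $\sum_k(2/3)^k|\psi_k(t)|\le C\exp(Ct^{1/D})$.*

*(ii) We have $\liminf_{t\to\infty}\max_{|z|\le y_0}|r_t(z)|>0$.*

The proof is in Appendix C. The idea for (ii) is that removing the residual would require a nonzero flux through $\mathrm iy_0$, where the density that must carry it vanishes.

**Corollary 4.2.** *For all large $t$, $\mathcal R(t)\ge\exp(-Ct^{1/D})$.*

*Proof.* Cauchy's estimate in $c$ gives $\|Sr_t\|\le C\mathcal R(t)$. By (1.1) and the inequality $\|z^k\|\ge\|z\|^k$, there is $\eta\in(0,y_0)$ such that $|\hat\sigma_k|\,\|z^k\|\ge\eta^{k+1}$ for all even $k$. Since $r_t$ is even, it follows that
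$$\max_{|z|\le\eta/2}|r_t|\le C\mathcal R(t).$$
Apply Hadamard's three circles theorem with radii $\eta/2<y_0<2/3$. Proposition 4.1 gives the lower bound on the middle circle and the upper bound on the outer one. ∎

### 4.2 From complex to real targets

We use a form of Cartan's classical estimate, whose proof is recalled in Appendix A.2.

**Lemma 4.3 (Propagation of smallness).** *Let $\mathcal U'\subset\mathbb C^k$ be open and connected. Let $\mathcal B\subset\mathcal U'$ be a closed ball, and let $\mathcal K\subset\mathcal U'\cap\mathbb R^k$ be compact. There is $C$ with the following property. If $\Phi$ is holomorphic on $\mathcal U'$, $|\Phi|\le1$, and $\max_{\mathcal B}|\Phi|=e^{-n}$ with $n>0$, then*
$$\max_{\mathcal K}|\Phi|\le e^{-n/C},\qquad\mathrm{Leb}\{x\in\mathcal K:|\Phi(x)|\le e^{-\omega n}\}\le Ce^{-\omega/C}\quad(\omega>0).$$

*Proof of Theorem 2.1.* Let $\mathcal O=\mathcal U\cap V_q$. Choose a bounded connected open set $\mathcal U'\subset\mathcal U$ containing $\mathcal K\cup\mathcal B$. On this set, $\|R_t\|\le C_*$ for all $t$. Apply Lemma 4.3 to $\Phi(f^*)=\langle R_t,\varphi\rangle/(2C_*)$, where $\|\varphi\|=1$.

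For (i), use Lemma 3.2 and take the supremum over $\varphi$. For (ii), choose $\varphi$ so that $\max_{\mathcal B}|\Phi|=\mathcal R(t)/(2C_*)$, and use Corollary 4.2. This proves (ii) for large $t$. The remaining times follow because $E$ is non-increasing.

Next apply (ii) with $t=2^j$ and $\omega=2C\log j$. The Borel–Cantelli lemma and the monotonicity of $E$ give (2.1) almost everywhere.

Finally, fix $\omega$. By Fatou's lemma, the targets in $\mathcal K$ with $E(2^j)\le\exp(-\omega2^{j/D})$ for all large $j$ have measure at most $Ce^{-\omega/C}$. Letting $\omega\to\infty$ proves the last assertion. ∎

## 5 Conclusion

The exponential convergence theorem of [8] does not extend to any neighborhood of a linear target, even within the affine functions. On sufficiently small neighborhoods, the best possible guarantee is $\exp(-\Theta(t^{1/(d+1)}))$. Our result is local around the odd and the constant targets, and its lower bound allows an exceptional set. We leave open whether every affine target with nonzero linear and constant parts converges at this rate.

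# Appendix

## A Additional notations and preliminary results

### A.1 Analytic norms

Let $\langle k\rangle=1+k$ and $N=d+2$. For $\varphi=\sum_k\varphi_k$ with $\varphi_k\in\mathcal H_k$, set
$$\|\varphi\|_{s,N'}^2=\sum_ke^{2s\langle k\rangle}\langle k\rangle^{2N'}\|\varphi_k\|^2,\qquad|\varphi|_s=\|\varphi\|_{s,N},\qquad[\varphi]_s=\|\varphi\|_{s,N+1/2}.$$
The Hermitian product of $|\cdot|_s$ is $\langle\cdot,\cdot\rangle_s$. Note that $\frac12\partial_s|\varphi|_s^2=[\varphi]_s^2$. For pairs $p=(p^+,p^-)$, we add the squared norms.

**Lemma A.1.** *For $0\le s\le1$ and polynomials $p,g,\varphi$,*
$$|\langle\mathcal A(p,g),\varphi\rangle_s|\le C\big([p]_s|g|_s+|p|_s\|g\|_{s,N+3/2}\big)[\varphi]_s.\tag{A.1}$$
*If $g$ is real and affine, then*
$$|\operatorname{Re}\langle\mathcal A(\varphi,g),\varphi\rangle_s|\le C_0\|g\|\big(|\varphi|_s^2+s[\varphi]_s^2\big).\tag{A.2}$$

*Proof.* Let $e_k=k(k+d-2)$. The product $p_lg_j$ has components only in degrees $|l-j|\le k\le l+j$. Expanding $\Delta(p_lg_j)$ gives
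$$\mathcal A(p_l,g_j)_k=\big(2+\tfrac12(e_k+e_j-e_l)\big)(p_lg_j)_k.$$
The scalar factor has modulus at most $C\langle j\rangle\langle\max(l,j)\rangle$. The addition formula gives
$$\|p_lg_j\|\le C\langle\min(l,j)\rangle^{(d-2)/2}\|p_l\|\,\|g_j\|.$$
By Young's convolution inequality, the terms with $j\le l$ contribute to $\|\mathcal A(p,g)\|_{s,N-1/2}$ at most
$$C[p]_s\sum_j(2j+1)\langle j\rangle^{d/2}e^{s\langle j\rangle}\|g_j\|\le C[p]_s|g|_s .$$
The terms with $l<j$ similarly contribute at most $C|p|_s\|g\|_{s,N+3/2}$. This proves (A.1).

For (A.2), let $\mathcal L=\mathcal A(\cdot,g)$. In $L^2$, the operator $\mathcal L+\mathcal L^*$ is multiplication by $4g-\Delta g$. Moreover, $\mathcal L$ changes degrees by at most one, and its norm on $\mathcal H_k$ is at most $C\|g\|\langle k\rangle$. Consecutive weights in $|\cdot|_s$ have ratio $1+O(s+\langle k\rangle^{-1})$. Conjugating $\mathcal L$ by these weights therefore changes it by a block tridiagonal operator whose blocks have norm at most $C\|g\|(1+s\langle k\rangle)$. This gives (A.2). ∎

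### A.2 Proof of Lemma 4.3

Apply the three circles theorem on complex lines, along a chain of balls. It shows that the values of $-\log\max|\Phi|$ on any two fixed closed balls in $\mathcal U'$ are comparable. This proves the first assertion.

For the second, first let $\phi$ be holomorphic on $\{|\zeta|<4\}$, with $|\phi|\le1$ and $|\phi(\zeta_0)|\ge e^{-n}$ for some $|\zeta_0|\le1$. Divide $\phi$ by the Blaschke factors $4(\zeta-\zeta_j)/(16-\bar\zeta_j\zeta)$ of its zeros in $\{|\zeta|\le2\}$. Each factor has modulus at most $6/7$ at $\zeta_0$, so there are at most $7n$ of them. Harnack's inequality for the quotient gives
$$|\phi(x)|\ge e^{-9n}\prod_j\frac{|x-\zeta_j|}5\qquad(-1\le x\le1).$$
By Hölder's inequality, $\int_{-1}^1|\phi|^{-1/(14n)}\le C$. In particular, $|\phi|\ge e^{-Cn}$ at some point of $[-1,1]$.

Now cover $\mathcal K$ by finitely many small real cubes. On the complex polydisc with the same center and radii as a given cube, $\max|\Phi|\ge e^{-Cn}$. Applying the last observation to each coordinate in turn gives a point $x_0$ of the cube with $|\Phi(x_0)|\ge e^{-Cn}$. Apply the integral bound on each real line through $x_0$, and integrate in polar coordinates. This yields $\int_{\rm cube}|\Phi|^{-1/(Cn)}\le C$. Markov's inequality concludes. ∎

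## B Proof of the holomorphic extension: Proposition 3.1

Let $\bar f$ be a real linear function or a real constant, and let bars denote its flow. The function $\bar g_t$ is real and affine, and it decays exponentially. Along characteristics, $\log\bar p^\pm$ varies at rate $\pm(2\bar g-\Delta\bar g)$. Hence $\bar m_t\ge3m_*$ for some $m_*>0$ and all $t$.

We prove bounds for (3.2) that are uniform in large $n$, for $f^*$ in a complex ball around $\bar f$.

**First step: the reference flow.** Let $\tilde p^\pm$ solve the linear system $\partial_t\tilde p^\pm=\pm\Pi_n\mathcal A(\tilde p^\pm,\bar g)$, starting from $\frac12$. Set
$$\bar s(t)=\exp\Big(-C_0\int_0^t\|\bar g\|\Big).$$
By (A.2), $|\tilde p_t|_{\bar s(t)}$ is bounded uniformly in $n$ and $t$. Compactness and uniqueness for the linear transport equation then give $[\tilde p_t-\bar p_t]_{\bar s(t)/2}\to0$ as $n\to\infty$, uniformly on bounded time intervals.

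Put $s_0=\bar s(\infty)/(2e)$. Fix $B$ such that $[\tilde p_t]_{\bar s(t)/2}\le B-1$ for all $n$ and $t$, and such that $[\nu^*]_1\le B$ whenever $\|f^*-\bar f\|\le1$.

**Second step: bounded times.** Fix $T>0$. On $[0,T]$, put
$$s(t)=\tfrac12\bar s(t)e^{-t/T}\ge s_0,\qquad \psi=p-\tilde p,\qquad h=g-\bar g.$$
Then
$$\partial_t\psi^\pm=\pm\Pi_n\big(\mathcal A(\psi^\pm,\bar g)+\mathcal A(\psi^\pm+\tilde p^\pm,h)\big),$$
$$h=S(f^*-\bar f)+S^2(\bar\nu-\tilde\nu)-S^2(\psi^+-\psi^-).$$
Thus $\|h\|_{s,N+3/2}\le C(|\psi|_s+\delta)$, where $\delta\to0$ as $f^*\to\bar f$ and $n\to\infty$. Lemma A.1 gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\psi|_s^2\le-\tfrac{s_0}T[\psi]_s^2+C|\psi|_s^2+C(|\psi|_s+\delta)\big([\psi]_s+B\big)[\psi]_s .$$
As long as $C(|\psi|_s+\delta)\le s_0/(2T)$, the right side is at most $C_T(|\psi|_s^2+\delta^2)$. By Gronwall's lemma, $\sup_{[0,T]}|\psi|_s\to0$ as $\delta\to0$.

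Given $\varepsilon>0$, we may therefore choose $T$ large, and then $\delta$ small, so that
$$|p_T|_{s_0}\le B,\qquad\|R_T\|\le\varepsilon,\qquad\operatorname{Re}m_t\ge2m_*\ \text{ on }[0,T].\tag{B.1}$$
The constants $B$, $s_0$ and $m_*$ do not depend on $\varepsilon$.

**Third step: large times.** Let $C_1$ be the constant in (B.3) below, which depends only on $d$, $B$ and $m_*$. Choose $\gamma\in(0,\frac12)$ with $16\gamma C_1<4^{-d}c_1$. For $t\ge T$, define a frequency cutoff $K(t)$ and a radius $s(t)$ by
$$K(T)=K_0,\qquad s=s_0(K/K_0)^{\gamma-1},\qquad s\dot K=2C_1K^{-d}.$$
These functions exist for all $t\ge T$. With $\ell=sK$, they satisfy
$$-\dot s\ge C_1K^{-d-1},\qquad\dot\ell=2\gamma C_1K^{-d}.$$
Since $\ell=s_0K_0^{1-\gamma}K^\gamma$, for large $K_0$ we have $e^{-\ell}\le K^{-2d-5}$ at all times.

Take $\varepsilon=\frac12e^{-2s_0K_0}$ in (B.1). Consider the maximal interval starting at $T$ on which
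$$|p|_s\le2B,\qquad\|R\|\le e^{-2\ell},\qquad\operatorname{Re}m\ge m_* .\tag{B.2}$$
We improve each of these three bounds when $K_0$ is large.

For the first bound, use $g=SR$ in degrees at most $K$, and $g=S^2(\nu^*-\nu)$ in higher degrees. The low degrees satisfy
$$\|\Pi_Kg\|_{s,N+3/2}\le CK^{N+3/2}e^{-\ell}\le CK^{-d-1}.$$
Since $\kappa_k\le C\langle k\rangle^{-d-2}$, we obtain
$$|g|_s\le CK^{-d-1},\qquad\|g\|_{s,N+3/2}\le CK^{-d-1}\big(1+[p]_s\big).$$
Also $[p]_s\ge m_*/2$. So (A.1) gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|p|_s^2\le\big(\dot s+C_1K^{-d-1}\big)[p]_s^2\le0,\tag{B.3}$$
and $|p|_s\le B$.

For the second bound, note that $\|R-\Pi_{4K}R\|\le Ce^{-4\ell}$. Whenever $\|R\|\ge\frac12e^{-2\ell}$, we thus have $\|\Pi_{4K}R\|^2\ge\frac12\|R\|^2$. Then (3.1) gives
$$\tfrac{\mathrm d}{\mathrm dt}\log\big(e^{4\ell}\|R\|^2\big)\le8\gamma C_1K^{-d}-\tfrac12c_1(4K)^{-d}<0 .$$
Hence $\|R\|\le\frac12e^{-2\ell}$.

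For the third bound, splitting at degree $K$ gives $|g|_0\le Ce^{-\ell}$. The Sobolev space $H^d(\mathbb S^{d-1})$ is an algebra embedded in $L^\infty$, so
$$\|\partial_tm\|_\infty\le C\|\mathcal A(\nu,g)\|_{H^d}\le C|p|_0|g|_0\le Ce^{-\ell}.$$
Moreover, $\int_T^\infty e^{-\ell}\,\mathrm dt\le C\int_{K_0}^\infty K^{-d-5}\,\mathrm dK$. For large $K_0$, this gives $\operatorname{Re}m\ge\frac32m_*$.

It follows that (B.2) holds for all $t\ge T$.

**Fourth step: passing to the limit.** Let $\mathcal U$ be the union of the open balls obtained for all $\bar f$. It is connected, because the centers form a connected set. On each ball, for large $n$, the solutions of (3.2) are holomorphic in $f^*$, bounded in $H^{d+2}$, and uniformly Lipschitz in time with values in $H^d$.

The embedding $H^{d+2}\subset C^2$ is compact. A diagonal subsequence therefore converges in $C^2$, locally uniformly in $(t,f^*)$. The limit is holomorphic in $f^*$, solves (1.2), and inherits the lower bound on $\operatorname{Re}m$.

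For real $f^*$, the limit is real. Move each initial neuron $(a,b)=(\pm\varrho,\varrho u)$ by $\dot u=\pm\nabla g(u)$ and $\dot\varrho=\pm\varrho\,g(u)$. The resulting weighted measures on the sphere solve the same linear equations as $p^\pm\rho$, so they equal $p^\pm\rho$. The neurons therefore follow the GF, which is unique. ∎

## C Proof of Proposition 4.1

### C.1 The growth bound

Subscripts $j,k,l$ denote coefficients of power series. The constant term of (4.2) gives $r_0=e^{-\lambda_0t}$ and $0\le\psi_0\le\frac12$. For $j\ge1$, we have $r_j=-2\psi_j$ if $j$ is even, and $r_j=0$ otherwise. Writing $P_\tau=\sum_lP_{\tau,l}z^l$, we get for $k\ge1$
$$\dot\psi_k=\dot\tau(k+d)\psi_{k-1}-\mathbf 1_{k\text{ even}}\lambda_k\psi_k+\sum_{j<k}\big(j(k+d-2)+2\big)\kappa_jP_{\tau,k-j}\,r_j .$$

Fix an integer $n\ge1$ and set
$$\varrho=\frac1{\tau+1/2},\qquad w_k=\varrho^k\prod_{l=1}^k\min(1,l/n)^d,\qquad Z=1+\sum_{k=1}^{k_0}w_k|\psi_k|.$$
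We bound the contribution of each term to $\dot Z$.

- We have $\dot w_k=-k\varrho\dot\tau w_k$ and $w_{k+1}\le\varrho w_k$. So the first term and the variation of the weights together contribute at most $D\varrho\dot\tau Z$.
- The second term contributes a non-positive amount.
- For $j<k$, we have
$$w_k\le w_j\varrho^{k-j}\Big(\frac{1+j}n\Big)^d,\qquad\big(j(k+d-2)+2\big)\kappa_j\le\frac{C(1+k-j)}{(1+j)^{d}}.$$
Also $\sum_l(1+l)P_{\tau,l}\varrho^l\le C$, because $\tau\varrho\le\frac23$. So the last term contributes at most $Cn^{-d}Z$.

Hence $Z\le C\exp(Ctn^{-d})$, uniformly in $k_0$. Since $n!\ge(n/e)^n$, we have $w_k\ge(2/3)^ke^{-dn}$. Taking $n=1+\lfloor t^{1/D}\rfloor$ proves (i).

### C.2 The response does not vanish

By (i), all series below are holomorphic in $|z|<\frac23$. They have real coefficients. We use either $t$ or $\tau$ as the time variable, and we put $\alpha=D(D+1)/2$.

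**First step: integrating in time.** Define
$$\tilde r=r-r_0,\qquad\phi=1-e^{-\lambda_0t},\qquad U=\int_0^tS^2\tilde r\,\mathrm dt',\qquad W=\theta(\theta-1)U.$$
Then $\int_0^tS^2r\,\mathrm dt'=\frac\phi2+U$. Let $\chi=\psi-\mathcal A(P_\tau,\frac\phi2+U)$. Since $U$ is even, (4.2) gives
$$\tilde r(z)=\phi\,(1-m_\tau)-\mathcal A(m_\tau,U)-\chi(z)-\chi(-z).\tag{C.1}$$

Let $\mathcal Np=\mathcal A(p,z)=z(\theta+D)p$, so that $\partial_\tau P_\tau=\mathcal NP_\tau$. By (4.1),
$$\mathcal N\mathcal A(z^l,z^j)-\mathcal A(\mathcal Nz^l,z^j)=j(j-1)(l+j+d-1)\,z^{l+j+1}.$$
It follows that
$$\partial_\tau\chi=\mathcal N\chi+(\theta+d-2)(zP_\tau W),\qquad\chi|_{\tau=0}=0.$$
In the variable $\xi=1/z$, this is a transport equation for $\chi/P_\tau$ along the lines where $\xi-\tau$ is constant. Since $\theta P_\tau/P_\tau=D\tau/(\xi-\tau)$, its solution is
$$\chi_\tau(z)=P_\tau(z)\int_0^\tau z'\Big[(\theta+d-1)W_{\tau'}+\frac{D\tau'}{\xi-\tau}W_{\tau'}\Big](z')\,\mathrm d\tau',\qquad\frac1{z'}=\xi-\tau+\tau'.\tag{C.2}$$

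**Second step: a family of regions.** Let $\Omega_\tau$ be the set of points $z$ such that
$$\xi=x\pm\mathrm i/y,\qquad x\in\mathbb R,\qquad 0<y\le y_0,\qquad|x|\,y\le(1-\tau)y_0 .$$
These regions decrease with $\tau$, and $|z|\le y$ on them. They are stable under $z\mapsto-z$. They are also stable under $z\mapsto\zeta z$ for $0<\zeta\le1$, which multiplies $y$ by $\zeta$. If $z\in\Omega_\tau$, then the point $z'$ in (C.2) belongs to $\Omega_{\tau'}$ and has the same $y$. In particular, (C.2) is valid on $\Omega_\tau$.

Put $s=\tau/|\xi-\tau|$, which is at most $\tau y_0$, and $\Lambda(z)=(1+s)|P_\tau(z)|$. Then
$$|2P_\tau|^{2/D}=\frac{|\xi|^2}{|\xi-\tau|^2}=1-s^2+\frac{2sx}{|\xi-\tau|}.$$
If $x\le0$, this gives $2|P_\tau|\le1$ and $2\Lambda\le\exp(s-\frac32s^2)\le e^{1/6}$.

If $x>0$, then $x/|\xi-\tau|\le(1-\tau)y_0\le y_0-s$. Using $Dy_0\le\sqrt3$ and $D\ge3$, we get
$$2|P_\tau|\le\exp\big(\sqrt3\,s-\tfrac92s^2\big)\le e^{1/6},\qquad2\Lambda\le e^{(1+\sqrt3)^2/18}.$$

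Consequently, on $\Omega_\tau$,
$$|P_\tau(z)|+|P_\tau(-z)|\le1.1,\qquad\Lambda(z)+\Lambda(-z)\le1.35 .\tag{C.3}$$
On the imaginary axis, these constants improve to $1$ and $1.2$.

At $\tau=0$, we have $m_\tau=1$ and $\partial_\tau m_\tau=0$. Also $\partial_\tau^2P_\tau=2\alpha P_\tau/(\xi-\tau)^2$. Taylor's formula therefore gives
$$|1-m_\tau|\le1.1\,\alpha\tau^2y^2\quad\text{on }\Omega_\tau,\tag{C.4}$$
with $1$ in place of $1.1$ on the imaginary axis.

**Third step: positivity of the multipliers.** By (1.1), for even $k\ge2$,
$$\kappa_k=\frac{C}{(k-1)^2(k+1)^2}\left(\frac{\Gamma(\frac{k+3}2)}{\Gamma(\frac{k+d+1}2)}\right)^2.$$
Call a sequence a moment sequence if it equals $\int\zeta^k\,\mathrm d\varpi(\zeta)$ for $k\geq2$, where $\varpi$ is a positive measure on $(0,1]$. Such sequences are closed under sums and products. They include $\frac1{k-1}$, $\frac1{k+1}$ and $\frac k{k-1}$. They also include the ratio of Gamma functions above, which is constant for $d=2$ and is a Beta integral for $d>2$.

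Hence $Q(k)\kappa_k$ is a moment sequence whenever $Q$ is a non-negative combination of
$$1,\quad k,\quad k^2,\quad k(k-1),\quad(k+1)k(k-1).$$
For such $Q$, we have $Q(\theta)S^2\tilde r(z)=\int\tilde r(\zeta z)\,\mathrm d\varpi(\zeta)$.

Define
$$L(t)=\sup_{\Omega_\tau}\frac{|\tilde r_t|}{y^2},\qquad M(t)=\lambda_2\int_0^tL\,\mathrm dt' .$$
Stability of $\Omega_\tau$ under dilations gives $|Q(\theta)S^2\tilde r|\le Q(2)\kappa_2Ly^2$. Since $\lambda_2=2D\kappa_2$, each of the four functions
$$\big(\theta(\theta+d-2)+2\big)U,\qquad D\,\theta U,\qquad DW,\qquad(\theta+d-1)W$$
has modulus at most $My^2$ on $\Omega_\tau$. Expanding $\mathcal A(P_\tau,U)$ and using (C.2), we conclude that
$$|\mathcal A(P_\tau,U)|\le\Lambda My^2,\qquad|\chi|\le\Lambda y^3\int_0^\tau M\,\mathrm d\tau'.\tag{C.5}$$

**Fourth step: bounding the remainder.** Equations (C.1) and (C.3)–(C.5) give
$$L\le1.1\,\alpha\tau^2+1.35\Big(M+y_0\int_0^\tau M\,\mathrm d\tau'\Big).\tag{C.6}$$
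Let $I=\int_0^1M\,\mathrm d\tau$, which is finite by (i). By Fubini's theorem, $I=\frac{\lambda_2}{\lambda_1}\int_0^1L\,\mathrm d\tau$. Moreover,
$$\frac{\lambda_2}{\lambda_1}=\frac{2d^2(\mathbb E|x_1|)^2}{(d+1)^2}\le\frac38 .$$
Indeed, the ratio equals $32/(9\pi^2)$ for $d=2$, and for $d\ge3$ we use $(\mathbb E|x_1|)^2\le1/d$.

Since $M$ is non-decreasing, $\int_0^1(1-\tau)M\,\mathrm d\tau\le I/2$. Integrating (C.6) thus yields
$$I\le\frac38\Big(\frac{1.1\,\alpha}3+1.35\Big(1+\frac1{2\sqrt3}\Big)I\Big)\le\frac{1.1\,\alpha}8+\frac23I .$$
So $I\le0.4125\,\alpha$. On the imaginary axis, (C.5) now gives, at all times,
$$|\chi(\mathrm iy)+\chi(-\mathrm iy)|\le1.2\,Iy^3\le\tfrac12\alpha y^3\qquad(0\le y\le y_0).\tag{C.7}$$

**Fifth step: the flux through the zero of the density.** We now view the even functions as real functions of $y$, with $z=\mathrm iy$ and $\theta=y\partial_y$. Write $m(y)=m_1(\mathrm iy)$ and $v=y^2/y_0^2$. Then
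$$m(y)=\frac{\operatorname{Re}(1+\mathrm iy)^D}{(1+y^2)^D}=\frac1{(1+y^2)^D}\prod_{0\le j<\lfloor D/2\rfloor}\Big(1-y^2\cot^2\frac{(2j+1)\pi}{2D}\Big).$$
Thus $m/(1-v)$ is positive, non-increasing and at most $1$ on $[0,y_0)$.

Suppose that (ii) fails. Then $\max_{|z|\le y_0}|r_t|\to0$ along a sequence of times tending to infinity. By the Schwarz lemma, $\tilde r=o(1)\,y^2$ along this sequence. By (i), $U$ and its derivatives grow subexponentially in $t$, whereas $1-\tau$ and $1-\phi$ decay exponentially. We may therefore replace $m_\tau$ by $m$ and $\phi$ by $1$ in (C.1), at a cost of $o(1)\,y^2$.

By (C.7), for every $\eta>0$ there is then a time at which
$$\mathcal A(m,U)=1-m+X,\qquad|X|\le\alpha y^2\big(\eta+\tfrac y2\big)\quad\text{on }[0,y_0].$$
At that time, define the flux $J(y)=y^{d-1}m(y)U'(y)$. It satisfies
$$J'=y^{d-3}(1-m+X-2mU),\qquad J(0)=J(y_0)=0 .\tag{C.8}$$

Take $\eta$ small. Since $1-m\sim\alpha y^2$ at zero, the coefficient of $y^2$ in $U$ is positive, so $J>0$ for small $y>0$. Let $y_1\le y_0$ be the first positive zero of $J$. On $[0,y_1]$, we have $U\ge0$. Hence (C.4) and (C.8) give
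$$J(y)\le\frac{\alpha y^d}d\Big(1+\eta+\frac{d\,y_0}{2D}\Big)\le\frac{1.2\,\alpha y^d}d,$$
because $d\,y_0/(2D)\le\sqrt3/9<0.2$. Integrating $U'$ and using the monotonicity of $m/(1-v)$, we get
$$2mU\le\frac{1.2\,\alpha}d\,y_0^2\,(1-v)\log\frac1{1-v}\le\frac{1.2\,\alpha}d\,y^2\sqrt{1-v}.$$
By the Cauchy–Schwarz inequality,
$$\frac{|X|+2mU}{\alpha y^2}\le\eta+\frac{y_0}2\sqrt v+\frac{1.2}d\sqrt{1-v}\le\eta+\Gamma_d,\qquad\Gamma_d=\sqrt{\frac{y_0^2}4+\frac{1.44}{d^2}} .$$

Since $J(y_1)=0$, equation (C.8) shows that the average of $(1-m)/(\alpha y^2)$ over $[0,y_1]$, with weight $y^{d-1}$, is at most $\eta+\Gamma_d$. We check that this is impossible for small $\eta$.

- If $d\ge3$, then $\Gamma_d<\frac12$. But $1-m\ge v$, so
$$\frac{1-m}{\alpha y^2}\ge\frac1{\alpha y_0^2}\ge\frac{2D}{3(D+1)}\ge\frac8{15}.$$

- If $d=2$, then $\Gamma_2<\frac23$. The weight is uniform in $w=y^2\in[0,y_1^2]\subset[0,\frac13]$, and
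$$\frac{1-m}{\alpha y^2}=\frac16\Big(\frac1{1+w}+\frac1{(1+w)^2}+\frac4{(1+w)^3}\Big).$$
This function is convex and decreasing. Its average is therefore at least its value at $w=\frac16$, which is $\frac{235}{343}>\frac23$.

Both cases give a contradiction, which proves (ii). ∎
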